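\documentclass[12pt,a4paper]{article}

\usepackage{latexsym,amssymb,amsmath,amsthm}

\newcommand{\pr}{{\bf P}}
\newcommand{\exn}{{\bf E\,}}
\newcommand{\ep}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\ze}{\zeta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lal}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\oA}{\overline A}
\newcommand{\uA}{\underline A}
\newcommand{\oD}{\overline D}
\newcommand{\uD}{\underline D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newtheorem{Example}{Example}

\title{An exact criterion for the local large deviation principle
in terms of truncated exponential moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

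\maketitle

\begin{abstract}
Let $\{\ze_T\}$ be a family of random vectors in $\R^d$. K.~Borovkov has shown that
the convergence of
\[
T^{-1}\ln \exn\big(e^{T\ip{\mu}{\ze_T}};\,|\ze_T|\le M\big),\qquad T\to\infty,
\]
with $M\to\infty$ slowly enough, is necessary for the local large deviation principle
(LLDP), and is sufficient when the limit is essentially smooth. We close the gap
between these conditions by keeping $M$ finite. The LLDP holds if and only if, for all
but countably many $M$, the above expression converges for every $\mu$. No smoothness,
convexity, moment or tightness assumption is made. If $A_M(\mu)$ denotes the limit,
taken right-continuous in $M$, then the rate function, convex or not, is
$D(\al)=\sup_\mu(\ip{\mu}{\al}-A_{|\al|}(\mu))$.

In a separable Banach space, we describe all the sets of pairs $(\mu,M)$ on which the
existence of $A_M(\mu)$ implies the LLDP. The set of all pairs has this property exactly
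when every unit vector is a denting point of the unit ball. In $\R^d$, $d\ge2$, a
sequence of tilts $\mu$ with prescribed lengths $t_k\to\infty$ can suffice exactly when
$\sum t_k^{-(d-1)/2}=\infty$. Finally, for locally uniformly rotund norms, we replace
essential smoothness by a condition that is necessary and sufficient for the LLDP with
the Legendre--Fenchel rate function, provided that the limit for $M\to\infty$ exists
and is weak$^*$ lower semicontinuous.

\bigskip\noindent
{\em Key words and phrases}: local large deviation principle, G\"artner--Ellis theorem,
non-convex rate function, truncated exponential moments, denting point.

\bigskip\noindent
{\em AMS 2020 Subject Classification}: Primary 60F10; secondary 46B20, 26B25.
\end{abstract}

\section{Introduction and the main results}

Exponential moments have been the main tool of large deviation theory since Cram\'er's
work~\cite{Cr38} on sums of independent random variables. Following~\cite{Va66},
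logarithmic asymptotics are usually stated as a large deviation principle (LDP);
see~\cite{DeZe09} for the general theory. This paper deals with the local form of the
principle~\cite{BoMo11}, and with the question of how to recognise it from exponential
moments.

Let $X\ne\{0\}$ be a real separable Banach space with dual $X^*$. Both norms are denoted
by $|\cdot|$. The principal case is $X=X^*=\R^d$, which always carries the Euclidean
norm. Put
\[
B_M:=\{x\in X:|x|\le M\},\qquad (\al)_\ep:=\{x\in X:|x-\al|<\ep\}.
\]
We consider random vectors $\ze_T$ in $X$, indexed by the positive integers or the
positive reals. Our conventions are $\ln0=\sup\varnothing=-\infty$.

\begin{Def}\label{d_lldp}
For $\al\in X$, set
\begin{align*}
\uD(\al)&:=-\lim_{\ep\searrow0}\limsup_{T\to\infty}T^{-1}\ln\pr(\ze_T\in(\al)_\ep),\\
\oD(\al)&:=-\lim_{\ep\searrow0}\liminf_{T\to\infty}T^{-1}\ln\pr(\ze_T\in(\al)_\ep).
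\end{align*}
The {\em local large deviation principle\/} (LLDP) holds if $\uD=\oD$ on $X$. The common
value $D$ is the {\em rate function}.
\end{Def}

Clearly $0\le\uD\le\oD\le\infty$. Both functions are lower semicontinuous, because
$(\al)_\ep$ is a neighbourhood of each of its points. It is convenient for us to allow
$D\equiv\infty$. The LLDP yields the weak LDP and, for exponentially tight families, the
full LDP (Theorem~4.1.11 and Lemma~1.2.18 in~\cite{DeZe09}).

The G\"artner--Ellis theorem~\cite{Ga77,El84} derives the LDP in $\R^d$ from the
convergence of $T^{-1}\ln\exn e^{T\ip{\mu}{\ze_T}}$ to a lower semicontinuous function
that is finite near the origin and {\em essentially smooth}. The last term means that
the function is differentiable in the non-empty interior of its effective domain, and
that the length of its gradient tends to infinity at the boundary of that domain.
Finiteness near the origin can be dropped if one only asks for the weak
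LDP~\cite{OB96}. K.~Borovkov~\cite{Bo26} removed all integrability requirements by
passing to the truncated moments
\[
E_{T,N}(\mu):=\exn\big(e^{T\ip{\mu}{\ze_T}};\,\ze_T\in B_N\big),\qquad
a_T(\mu,N):=T^{-1}\ln E_{T,N}(\mu),\qquad \mu\in X^*.
\]

\begin{Def}\label{d_wsff}
The family $\{\ze_T\}$ has the {\em weak sense fundamental function\/} (WSFF) $A$ if,
for all $\mu\in X^*$,
\[
\lim_{N\to\infty}\liminf_{T\to\infty}a_T(\mu,N)
=\lim_{N\to\infty}\limsup_{T\to\infty}a_T(\mu,N)=:A(\mu)\in(-\infty,\infty].
\]
\end{Def}

This is the iterated-limit form of the definition, see Remark~5 in~\cite{Bo26}.%
\footnote{We omit the requirement of~\cite{Bo26} that the effective domain of $A$ have
interior points. Theorem~\ref{t_B}(i) should be read without it: if all $\ze_T$ have the
same Cauchy law, then $D\equiv0$ and $\lal_D$ is finite at the origin only.}
We denote the Legendre--Fenchel transforms by
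\[
\lal_D(\mu):=\sup_{\al\in X}(\ip{\mu}{\al}-D(\al)),\qquad
\lal_A(\al):=\sup_{\mu\in X^*}(\ip{\mu}{\al}-A(\mu)).
\]

\begin{Theorem}[{\cite[Theorem~3]{Bo26}}]\label{t_B}
Let $X=\R^d$.

{\rm(i)} The LLDP with $D\not\equiv\infty$ implies that the WSFF exists and
$A=\lal_D$.

{\rm(ii)} If the WSFF exists and is essentially smooth, then the LLDP holds with
$D=\lal_A$.
\end{Theorem}

The necessary condition here is not sufficient. The sufficient one is not necessary, and
it never produces a non-convex rate function. Essential smoothness is also assumed in
the subsequent work~\cite{BoBo26} on random processes. For $d=1$,
Comman~\cite{Co05} replaced it by sufficient conditions on one-sided derivatives.

The other known route to non-convex rate functions is to replace $\ip{\mu}{x}$ by
non-linear test functions. This is done in Bryc's theorem~\cite{Br90}, in its extensions
by Comman~\cite{Co08} and Zapata~\cite{Za22}, and in the generalised canonical ensembles
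of statistical mechanics~\cite{CETT05}. Restricting a partition function to a subset of
states has also been proposed as a way of computing non-concave entropies; see the
survey~\cite{To10}. In infinite dimensions, the counterpart of the G\"artner--Ellis
theorem is Baldi's theorem (Theorem~4.5.20 in~\cite{DeZe09}), which assumes exponential
tightness.

The following example shows that no condition on $A$ alone can close the gap in
Theorem~\ref{t_B}.

\begin{Example}\label{ex_gap}
Let $\ze_T$ be uniform on $\{-1,1\}$ for all $T=1,2,\ldots$ Let $\ze'_T$ have the same
law for odd $T$, and be uniform on $\{-1,0,1\}$ for even $T$. The first family satisfies
the LLDP and the second does not. Yet, for both of them, $a_T(\mu,N)\to|\mu|$ whenever
$N\ge1$.
\end{Example}

The two families do differ at truncation levels $N<1$. We therefore use the same moments
$E_{T,N}(\mu)$, but let $N$ tend to a finite level.

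\begin{Def}\label{d_tff}
For $\mu\in X^*$ and $M\ge0$, set
\[
\uA_M(\mu):=\lim_{N\searrow M}\liminf_{T\to\infty}a_T(\mu,N),\qquad
\oA_M(\mu):=\lim_{N\searrow M}\limsup_{T\to\infty}a_T(\mu,N),
\]
where $N>M$. If these values agree, we say that the {\em truncated fundamental
function\/} (TFF) exists at $(\mu,M)$ and denote it by $A_M(\mu)\in[-\infty,\infty)$.
\end{Def}

Our main result is that the existence of the TFF is equivalent to the LLDP.

\begin{Theorem}\label{t_main}
For an arbitrary family $\{\ze_T\}$ in $\R^d$, the following are equivalent.
\begin{enumerate}
\item[\rm(a)] The LLDP holds.
\item[\rm(b)] The TFF exists at every $(\mu,M)\in\R^d\times[0,\infty)$.
\item[\rm(c)] For all but countably many $M>0$, the limit
$\lim_{T\to\infty}a_T(\mu,M)\in[-\infty,\infty)$ exists for every $\mu\in\R^d$.
\item[\rm(d)] That limit exists for all $\mu\in\Z^d$ and all $M$ from a dense subset of
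$(0,\infty)$.
\end{enumerate}
In this case the limit in {\rm(c)} is $A_M(\mu)$ for all but countably many $M$, and,
for all $\mu,\al\in\R^d$ and $M\ge0$,
\begin{align}
A_M(\mu)&=\sup_{|x|\le M}\big(\ip{\mu}{x}-D(x)\big),\label{direct}\\
D(\al)&=\sup_{\mu\in\R^d}\big(\ip{\mu}{\al}-A_{|\al|}(\mu)\big)
=\lim_{t\to\infty}\big(t|\al|^2-A_{|\al|}(t\al)\big).\label{inverse}
\end{align}
\end{Theorem}

\begin{Rem}
Letting $M\to\infty$ in~\eqref{direct} gives Theorem~\ref{t_B}(i). Also,
$D\not\equiv\infty$ if and only if $A_M(0)>-\infty$ for some $M$. Exceptional levels
in~(c) do occur: take $M=1$ and $\ze_T=1+(-1)^T/T$, $T=1,2,\ldots$
\end{Rem}

\begin{Rem}
Here is why~\eqref{inverse} needs no convexity. The transform of $A_M$ is the closed
convex envelope of the restriction of $D$ to $B_M$. Passing to this envelope does not
change the values at extreme points of $B_M$, and every $\al$ is an extreme point of its
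own ball $B_{|\al|}$.
\end{Rem}

\begin{Example}
Let $\ze_T=T^{-1}\min\{G,T\}e_J$, where $e_1,e_2$ is the standard basis of $\R^2$,
$\pr(G\ge k)=2^{-k}$ for $k=0,1,\ldots$, and $J$ is uniform on $\{1,2\}$ and independent
of $G$. This is the family from Example~3 in~\cite{Bo26}, to which
Theorem~\ref{t_B}(ii) does not apply. Summing geometric series gives
\[
A_M(\mu)=\min\{M,1\}\max\{0,\,\mu_1-\ln2,\,\mu_2-\ln2\}.
\]
Hence the LLDP holds. The limit in~\eqref{inverse} is $|\al|\ln2$ if $\al=re_j$ with
$0\le r\le1$, and is infinite otherwise. This is the correct, non-convex, rate function.
\end{Example}

Next we ask how much of the TFF is really needed, and in which spaces it suffices.

\begin{Def}\label{d_det}
A set $S\subset X^*\times[0,\infty)$ is {\em determining\/} if the LLDP holds for every
family whose TFF exists at all points of $S$. The set $S$ {\em isolates\/} $\al\in X$
if, for each $\ep>0$, it contains a pair $(\mu,M)$ such that
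\begin{equation}\label{iso}
M\ge|\al|,\qquad M|\mu|-\ip{\mu}{\al}\le\ep,\qquad
\sup_{x\in B_M\setminus(\al)_\ep}\ip{\mu}{x-\al}\le-\frac1\ep .
\end{equation}
\end{Def}

Condition~\eqref{iso} is Comman's condition for an approximating class of continuous
functions~\cite{Co08}, adapted to linear functions cut off outside a ball.

We need two notions from Banach space geometry. A unit vector $u$ is a {\em denting
point\/} of $B_1$ if, for each $\rho>0$, it lies outside the closed convex hull of
$B_1\setminus(u)_\rho$. The norm is {\em locally uniformly rotund\/} (LUR) if
$|x_k|\to|\al|$ and $|x_k+\al|\to2|\al|$ imply $x_k\to\al$. Hilbert spaces and the spaces
$L^p$, $1<p<\infty$, have LUR norms. By Kadec's theorem, every separable Banach space has
an equivalent LUR norm (see Chapter~II of~\cite{DGZ93}).

For each $\al\in X$ we fix an $\al^*\in X^*$ with $|\al^*|=|\al|$ and
$\ip{\al^*}{\al}=|\al|^2$. In a Hilbert space, $\al^*=\al$.

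\begin{Theorem}\label{t_det}
Let $X$ be a separable Banach space.

{\rm(i)} A set $S$ is determining if and only if it isolates every point of $X$. In that
case, for every family $\{\ze_T\}$ and every $\al\in X$,
\begin{equation}\label{inv_S}
\uD(\al)=\sup\big(\ip{\mu}{\al}-\oA_M(\mu)\big),\qquad
\oD(\al)=\sup\big(\ip{\mu}{\al}-\uA_M(\mu)\big),
\end{equation}
the suprema being taken over $(\mu,M)\in S$ with $M\ge|\al|$.

{\rm(ii)} The set $X^*\times[0,\infty)$ is determining if and only if every unit vector
is a denting point of $B_1$.

{\rm(iii)} Let the norm be LUR. A product $\Lambda\times\cM$ is determining if and only
if $\cM$ is dense in $[0,\infty)$ and, for each unit vector $u\in X$, there are
$\mu_k\in\Lambda$ with
\begin{equation}\label{parab}
|\mu_k|\to\infty,\qquad |\mu_k|-\ip{\mu_k}{u}\to0.
\end{equation}

{\rm(iv)} Let the norm be LUR. For every family $\{\ze_T\}$ and every $\al\in X$,
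\begin{equation}\label{ray}
\uD(\al)=\lim_{t\to\infty}\big(t|\al|^2-\oA_{|\al|}(t\al^*)\big),\qquad
\oD(\al)=\lim_{t\to\infty}\big(t|\al|^2-\uA_{|\al|}(t\al^*)\big).
\end{equation}
So the LLDP holds if and only if these two limits agree for all $\al$.
\end{Theorem}

\begin{Rem}
The LLDP is unaffected by a change to an equivalent norm. Therefore part~(iv) gives a
necessary and sufficient condition in every separable Banach space, once truncation is
done with the balls of an LUR norm. No tightness is involved.

The shape of the balls, which is immaterial for the WSFF, does matter now. In finite
dimensions, a denting point is extreme, and a strictly convex norm is LUR by compactness.
So the condition in~(ii) is then strict convexity. In particular, Theorem~\ref{t_main}
becomes false if balls are replaced by cubes and $d\ge2$.
\end{Rem}

\begin{Rem}
The implication (a)$\Rightarrow$(b) of Theorem~\ref{t_main} fails in every
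infinite-dimensional space, and so does Theorem~\ref{t_B}(i). Take unit vectors $x_n$ at
mutual distances at least $1/2$. For $T=1,2,\ldots$, let $\ze_T=0$ with probability
$e^{-T}$. Otherwise let $\ze_T=x_T$ for even $T$ and $\ze_T=Tx_1$ for odd $T$. The LLDP
holds, with $D(0)=1$ and $D=\infty$ elsewhere. However, $\uA_M(0)=-1$ and $\oA_M(0)=0$
for all $M\ge1$. This is why part~(iv) compares only the limits as $t\to\infty$.
\end{Rem}

The lattice $\Z^d$ in Theorem~\ref{t_main}(d) can be thinned, and there is an exact
threshold for doing so.

\begin{Cor}\label{c_thin}
Let $X=\R^d$, $d\ge2$, and $0<t_k\to\infty$. There exist vectors $\mu_k$ with
$|\mu_k|=t_k$ for which $\{\mu_k:k\ge1\}\times[0,\infty)$ is determining if and only if
\[
\sum_{k\ge1}t_k^{-(d-1)/2}=\infty .
\]
\end{Cor}

We also obtain a reduction to two dimensions, in the spirit of the Cram\'er--Wold
device.

\begin{Cor}\label{c_CW}
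Let every unit vector of $X$ be a denting point of $B_1$. If, for each $\mu\in X^*$, the
pairs $(\ip{\mu}{\ze_T},|\ze_T|)$ satisfy the LLDP in $\R^2$, then $\{\ze_T\}$ satisfies
the LLDP in $X$.
\end{Cor}

Our last theorem gives the exact replacement for the smoothness assumption in
Theorem~\ref{t_B}(ii). Denote by $\partial A(\mu)$ the set of all $\al\in X$ such that
$A(\nu)\ge A(\mu)+\ip{\nu-\mu}{\al}$ for every $\nu\in X^*$. This set is empty if
$A(\mu)=\infty$.

\begin{Theorem}\label{t_conv}
Let the norm of $X$ be LUR. Suppose that the WSFF $A$ exists and is weak$^*$ lower
semicontinuous {\rm(}the latter is automatic if $X$ is reflexive{\rm)}.

{\rm(i)} The LLDP holds with $D=\lal_A$ if and only if, for all $\mu\in X^*$ and
$\al\in\partial A(\mu)$,
\begin{equation}\label{C}
\uA_{|\al|}(\mu+t\al^*)\ge A(\mu)+t|\al|^2\quad\text{for some }t>0.
\end{equation}

{\rm(ii)} Let $\al\in\partial A(\mu)$, and let $A$ be G\^ateaux differentiable at $\mu$.
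Then~\eqref{C} is equivalent to
\begin{equation}\label{C0}
\uA_{|\al|}(\mu)=A(\mu).
\end{equation}
If, in addition, $\dim X<\infty$, then~\eqref{C0} always holds.
\end{Theorem}

\begin{Rem}
In $\R^d$, a convex function is differentiable wherever it has exactly one subgradient
\cite[Theorem~25.1]{Ro70}. Thus Theorems~\ref{t_main} and~\ref{t_conv} show the
following. {\em The LLDP holds with a convex rate function $D\not\equiv\infty$ if and
only if the WSFF exists and~\eqref{C} holds whenever $\partial A(\mu)$ has more than one
point.} For an essentially smooth $A$ there are no such $\mu$
\cite[Theorem~26.1]{Ro70}. So Theorem~\ref{t_B}(ii) is the case in which nothing is left
to verify.
\end{Rem}

In infinite dimensions, condition~\eqref{C0} cannot be omitted.

\begin{Example}
Let $X=\ell^2$ and $\ze_T=T^{-1/2}(g_1,\ldots,g_{n_T},0,0,\ldots)$, where the $g_j$ are
independent standard normal variables, $n_T\to\infty$ and $n_T/T\to\gamma\in[0,\infty)$.
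If $\mu_T$ is the projection of $\mu$ onto the first $n_T$ coordinates, then
\[
E_{T,N}(\mu)=e^{T|\mu_T|^2/2}\,\pr(|\mu_T+\ze_T|\le N),
\]
and $|\mu_T+\ze_T|^2\to|\mu|^2+\gamma$ in probability. Hence $A(\mu)=|\mu|^2/2$ for every
$\gamma$.

For $\gamma=0$, condition~\eqref{C0} is met, and the LLDP holds with $D(\al)=|\al|^2/2$.
This family is not exponentially tight, since the level sets of $D$ are not compact, so
Baldi's theorem does not apply. For $\gamma>0$, Chernoff's bound gives
$\uA_0(0)<0=A(0)$. The conclusion of Theorem~\ref{t_B}(ii) then fails, although $A$ is
smooth.
\end{Example}

\section{Proofs}

We will use two elementary facts throughout. First, $a_T(\mu,N)$ is non-decreasing in
$N$, is convex in $\mu$ by H\"older's inequality, and satisfies
\begin{equation}\label{lip}
a_T(\mu,N)\le a_T(\nu,N)+N|\mu-\nu|.
\end{equation}
Hence $\uA_M$ and $\oA_M$ satisfy the same inequality with $N=M$. Second, for a sum of
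$n$ non-negative terms, $T^{-1}\ln$ of the sum exceeds $T^{-1}\ln$ of the largest term by
at most $T^{-1}\ln n$.

\begin{Lemma}\label{l_inv}
{\rm(i)} If $|\al|\le M$, then, for all $\mu\in X^*$,
\begin{equation}\label{cheb}
\oA_M(\mu)\ge\ip{\mu}{\al}-\uD(\al),\qquad \uA_M(\mu)\ge\ip{\mu}{\al}-\oD(\al).
\end{equation}

{\rm(ii)} If $S$ isolates $\al$, then~\eqref{inv_S} holds at that $\al$.
\end{Lemma}

\begin{proof}
(i) For $N>M$ and $\ep\le N-M$ we have $(\al)_\ep\subset B_N$, so
\[
E_{T,N}(\mu)\ge e^{T(\ip{\mu}{\al}-\ep|\mu|)}\,\pr(\ze_T\in(\al)_\ep).
\]
Apply $T^{-1}\ln$ and take the upper or the lower limit in $T$. Then let $\ep\searrow0$
and $N\searrow M$.

(ii) By~(i), the suprema in~\eqref{inv_S} do not exceed $\uD(\al)$ and $\oD(\al)$,
respectively. For the opposite inequalities, fix $\ep>0$ and a pair $(\mu,M)\in S$
satisfying~\eqref{iso}. Let $N=M+\de$ with $0<\de\le\ep$. If $x\in B_N$, then
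$x':=Mx/N$ lies in $B_M$ and $|x-x'|\le\de$. If moreover $x\notin(\al)_{2\ep}$, then
$x'\notin(\al)_\ep$. Applying~\eqref{iso} to $x'$, we get
\[
e^{-T\ip{\mu}{\al}}E_{T,N}(\mu)\le
e^{T\de|\mu|}\big[e^{T\ep}\,\pr(\ze_T\in(\al)_{2\ep})+e^{-T/\ep}\big].
\]
Let $T\to\infty$ and then $\de\searrow0$. This gives
\[
\oA_M(\mu)-\ip{\mu}{\al}\le
\max\Big\{\ep+\limsup_{T\to\infty}T^{-1}\ln\pr(\ze_T\in(\al)_{2\ep}),\ -\frac1\ep\Big\}.
\]
Since the second entry of the maximum does not depend on $T$, the same bound holds with
$\uA_M$ and $\liminf$. As $\ep\searrow0$, the right-hand sides tend to $-\uD(\al)$ and
$-\oD(\al)$, respectively.
\end{proof}

The single pair $(0,0)$ isolates the origin. For other points we have the following
test.

\begin{Lemma}\label{l_lur}
Let the norm be LUR and $\al\ne0$. Suppose that
\[
M_k\ge|\al|,\qquad|\mu_k|\to\infty,\qquad M_k|\mu_k|-\ip{\mu_k}{\al}\to0.
\]
Then, for each $\ep>0$, the pair $(\mu_k,M_k)$ satisfies~\eqref{iso} for all large $k$.
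\end{Lemma}

\begin{proof}
Only the last inequality in~\eqref{iso} needs proof. Put $v_k:=\mu_k/|\mu_k|$. Since
$M_k\ge|\al|\ge\ip{v_k}{\al}$ and $M_k-\ip{v_k}{\al}\to0$, both $M_k$ and
$\ip{v_k}{\al}$ tend to $|\al|$. Suppose that, along a subsequence, there are
$x_k\in B_{M_k}\setminus(\al)_\ep$ with $\ip{\mu_k}{x_k-\al}>-1/\ep$. Then
\[
M_k\ge|x_k|\ge\ip{v_k}{x_k}>\ip{v_k}{\al}-\frac1{\ep|\mu_k|},
\]
so $|x_k|$ and $\ip{v_k}{x_k}$ tend to $|\al|$. From
$\ip{v_k}{x_k+\al}\le|x_k+\al|\le|x_k|+|\al|$ we see that $|x_k+\al|\to2|\al|$. The LUR
property gives $x_k\to\al$, a contradiction.
\end{proof}

It follows that, for an LUR norm, the pairs $(k\al^*,|\al|)$, $k\ge1$, isolate $\al$.
By~\eqref{lip}, the expressions under the limit signs in~\eqref{ray} are non-decreasing
in $t$. So Lemma~\ref{l_inv}(ii) already proves~\eqref{ray}.

\begin{proof}[Proof of Theorem~\ref{t_main}]
(a)$\Rightarrow$(b). This is the usual argument for Varadhan's lemma on a compact set.
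Denote the right-hand side of~\eqref{direct} by $h$. By~\eqref{cheb}, $\uA_M(\mu)\ge h$.
Take a real $c>h$. Each $\al\in B_M$ has an open neighbourhood $U_\al$ with
\[
\limsup_{T\to\infty}T^{-1}\ln\exn\big(e^{T\ip{\mu}{\ze_T}};\,\ze_T\in U_\al\big)<c.
\]
Finitely many of the $U_\al$ cover $B_M$. By compactness, their union contains $B_N$ for
some $N>M$. Thus $\oA_M(\mu)\le c$. This proves (b) and~\eqref{direct}.

(b)$\Rightarrow$(c). For $M'<M$,
\[
A_{M'}(\mu)\le\liminf_{T\to\infty}a_T(\mu,M)\le\limsup_{T\to\infty}a_T(\mu,M)\le A_M(\mu).
\]
So $a_T(\mu,M)\to A_M(\mu)$ at each continuity point $M>0$ of the monotone function
$M\mapsto e^{A_M(\mu)}$. Outside a countable set of $M$, this applies to all
$\mu\in\mathbb Q^d$ at once. By~\eqref{lip}, the convergence extends to all
$\mu\in\R^d$.

The implication (c)$\Rightarrow$(d) is trivial.

(d)$\Rightarrow$(a). Letting $N\searrow M$ along the dense set, we find that the TFF
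exists on $\Z^d\times[0,\infty)$. Take $\al=ru$ with $r>0$ and $|u|=1$, and let $\mu_k$
be a lattice point nearest to $ku$. The component of $\mu_k$ orthogonal to $u$ has
length at most $\sqrt d$. Hence, for large $k$,
\[
0\le|\mu_k|-\ip{\mu_k}{u}\le\frac{d}{|\mu_k|+\ip{\mu_k}{u}}\to0.
\]
By Lemma~\ref{l_lur}, the pairs $(\mu_k,r)$ isolate $\al$. The origin is isolated by
$(0,0)$. Lemma~\ref{l_inv}(ii) now shows that $\uD=\oD$ everywhere.

Finally, \eqref{inverse} follows from \eqref{ray} and \eqref{cheb}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_det}]
(i) If $S$ isolates every point, then~\eqref{inv_S} holds by Lemma~\ref{l_inv}(ii), and
so $S$ is determining.

Conversely, suppose that for some $\al$ and $\ep$ no pair in $S$ satisfies~\eqref{iso}.
We will place at $\al$ an oscillating atom that cannot be detected on $S$. Changing a
function at one point without changing its transform is a familiar device in the theory
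of conjugacies, cf.~\cite{AGK02}.

Put $L:=1/\ep$ and $F:=X\setminus(\al)_\ep$. Let $Q_0$ and $Q_1$ be purely atomic
probability measures whose sets of atoms are dense subsets of $F$ and of $X$,
respectively. Let $b_T=1$ if $\lfloor T\rfloor$ is even, and $b_T=0$ otherwise. Give
$\ze_T$ the distribution
\[
c_T^{-1}\big(Q_0+e^{-T(L+\ep)}Q_1+b_Te^{-TL}\de_\al\big),
\]
where $\de_\al$ is the unit mass at $\al$ and $c_T\in[1,3]$ is the normalising constant.
Then $\uD(\al)=L$ and $\oD(\al)=L+\ep$, so the LLDP fails.

It remains to check that the TFF exists at each $(\mu,M)\in S$. For $N>M$ and $i=0,1$,
\[
T^{-1}\ln\int_{B_N}e^{T\ip{\mu}{x}}Q_i(dx)\to
h_i(N):=\sup\{\ip{\mu}{x}:x\in B_N,\ Q_i(\{x\})>0\}.
\]
So the contribution of $Q_0$ and $Q_1$ to $E_{T,N}(\mu)$ has the limiting exponent
\[
h(N):=\max\{h_0(N),\,h_1(N)-L-\ep\}.
\]
If $M<|\al|$, then $\al\notin B_N$ for $N$ close to $M$, and $a_T(\mu,N)\to h(N)$ for such
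$N$. Now let $M\ge|\al|$. By the density of the atoms, for every $N>M$,
\[
h_1(N)\ge M|\mu|,\qquad h_0(N)\ge\sup_{x\in B_M\cap F}\ip{\mu}{x}.
\]
One of the last two inequalities in~\eqref{iso} fails, and in either case
$h(N)\ge\ip{\mu}{\al}-L$. The term with $\de_\al$ has exponent at most
$\ip{\mu}{\al}-L$, so again $a_T(\mu,N)\to h(N)$. Thus $S$ is not determining.

\smallskip
(ii) Suppose that a unit vector $u$ is isolated. For each $\ep$, the functional $\mu$
from~\eqref{iso} strictly separates $u$ from $B_1\setminus(u)_\ep$, since $M\ge1$. So
$u$ is a denting point.

Conversely, let all unit vectors be denting points. Fix $\al\ne0$ and $\ep>0$, and put
\[
M:=|\al|,\qquad\theta:=\frac{\ep^2}{1+\ep^2},\qquad\rho:=\frac{\theta\ep}2.
\]
By scaling and the Hahn--Banach theorem, there are $\nu\in X^*$ and $c>0$ such that
\begin{equation}\label{slice}
\ip{\nu}{z-\al}\le-c\qquad\text{for all }z\in B_M\setminus(\al)_\rho.
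\end{equation}
Set $s:=M|\nu|-\ip{\nu}{\al}\ge0$. Take any $x\in B_M\setminus(\al)_\ep$ and any
$y\in B_M$ with $\ip{\nu}{y-\al}\ge0$. By~\eqref{slice}, $|y-\al|<\rho$. Hence the point
$z:=\theta x+(1-\theta)y$ of $B_M$ satisfies $|z-\al|\ge\theta\ep-\rho=\rho$. Apply
\eqref{slice} to $z$ and take the supremum over $y$. We obtain
\[
\theta\ip{\nu}{x-\al}\le-c-(1-\theta)s\le-(1-\theta)(c+s).
\]
For $\mu:=\ep\nu/(c+s)$ this yields
\[
\ip{\mu}{x-\al}\le-\frac{\ep(1-\theta)}{\theta}=-\frac1\ep,\qquad
M|\mu|-\ip{\mu}{\al}=\frac{\ep s}{c+s}\le\ep .
\]
So~\eqref{iso} holds. The origin is isolated by $(0,0)$, and part~(i) applies.

\smallskip
(iii) Let $\Lambda\times\cM$ isolate every point, and let $(\mu,M)$ satisfy~\eqref{iso}.
If $M\ge|\al|+\ep$, then for a unit vector $e$ both points $\al\pm\ep e$ belong to
$B_M\setminus(\al)_\ep$. This contradicts the last inequality in~\eqref{iso}. Hence
$|\al|\le M<|\al|+\ep$, which shows that $\cM$ is dense. Next let $\al=u$ be a unit
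vector and $\ep\le2$. Then~\eqref{iso} gives $|\mu|-\ip{\mu}{u}\le\ep$ and, on taking
$x=-u$, also $|\mu|\ge1/(2\ep)$. This proves~\eqref{parab}.

Conversely, let $\al=ru$ with $r>0$ and $|u|=1$. Take $\mu_k\ne0$ as in~\eqref{parab},
and $M_k\in\cM$ with $r\le M_k\le r+|\mu_k|^{-2}$. By Lemma~\ref{l_lur}, the pairs
$(\mu_k,M_k)$ isolate $\al$. For $\al=0$, any $\mu\in\Lambda$ together with a small
enough $M\in\cM$ satisfies~\eqref{iso}.

\smallskip
Part (iv) was proved after Lemma~\ref{l_lur}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c_thin}]
Write $\mu_k=t_kv_k$ with $|v_k|=1$. For a unit vector $u$,
\begin{equation}\label{cap}
|\mu_k|-\ip{\mu_k}{u}=\tfrac12t_k|u-v_k|^2.
\end{equation}
Let $C(v,r)$ be the set of unit vectors $u$ with $|u-v|<r$. For $r\le2$, its surface
measure lies between two positive constant multiples of $r^{d-1}$.

If the set is determining, then by~\eqref{parab} and~\eqref{cap} each $u$ belongs to
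infinitely many of the caps $C(v_k,t_k^{-1/2})$. By the Borel--Cantelli lemma, the
series diverges.

Now let the series diverge, and relabel so that $t_k$ is non-decreasing. We choose the
$v_k$ in consecutive stages $m=1,2,\ldots$ During stage $m$, put
$r_k:=m^{-1}t_k^{-1/2}$ and choose each $v_k$ outside the caps $C(v_j,r_j)$ already
constructed in that stage. The stage ends when its caps cover the sphere. For $j<k$ in
one stage we have $|v_k-v_j|\ge r_j\ge(r_j+r_k)/2$, so the caps $C(v_k,r_k/2)$ of that
stage are disjoint. Since the series diverges, the stage must end after finitely many
steps. For every $u$ and $m$, stage $m$ thus contains an index $k$ for
which~\eqref{cap} is less than $1/(2m^2)$. This is~\eqref{parab}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c_CW}]
Fix $\mu$. The pair $\eta_T:=(\ip{\mu}{\ze_T},|\ze_T|)$ takes values in the cone
$K:=\{(y,r):r\ge0,\ |y|\le|\mu|r\}$. Let $J$ be its rate function, and put
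$K_N:=K\cap\{r\le N\}$. Then $E_{T,N}(\mu)$ is the integral of $e^{Ty}$ over $K_N$ with
respect to the law of $\eta_T$. The sets $K_N$ are compact and decrease to $K_M$ as
$N\searrow M$. For $N>M$, the set $K_N$ is a neighbourhood of $K_M$ in $K$. These are
the only properties of the balls used to prove~\eqref{cheb} and~\eqref{direct}. The same
arguments therefore give
\[
\uA_M(\mu)=\oA_M(\mu)=\sup_{(y,r)\in K_M}(y-J(y,r)).
\]
It remains to apply Theorem~\ref{t_det}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_conv}]
Each function $\limsup_Ta_T(\cdot,N)$ is either identically $-\infty$, or convex and
Lipschitz. The WSFF is their supremum over $N$. So $A$ is convex and lower
semicontinuous in norm, and hence also weak$^*$ lower semicontinuous when $X$ is
reflexive. It is proper, as $A(0)\le0$.

\smallskip
(i) {\em Upper bound.} Since $\oA_M\le A$, inequality~\eqref{cheb} gives
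$\lal_A\le\uD\le\oD$. So the LLDP with $D=\lal_A$ is equivalent to $\oD\le\lal_A$.

{\em Lower bound at a subgradient.} Let $\al\in\partial A(\mu)$, so that
$\lal_A(\al)=\ip{\mu}{\al}-A(\mu)$. We claim that
\begin{equation}\label{claim}
\eqref{C}\ \text{holds}\quad\Longleftrightarrow\quad\oD(\al)\le\lal_A(\al).
\end{equation}
If $\oD(\al)\le\lal_A(\al)$, then~\eqref{cheb} gives the inequality in~\eqref{C} for all
$t\ge0$.

Conversely, assume~\eqref{C}, put $\nu:=\mu+t\al^*$, and fix $\ep>0$. There are
$N>|\al|$ and $c>0$ such that
\[
\ip{\al^*}{x}\le|\al|^2-c\qquad\text{for all }x\in B_N\setminus(\al)_\ep .
\]
For $\al\ne0$, this follows from Lemma~\ref{l_lur} with $\mu_k=k\al^*$ and
$M_k=|\al|+k^{-2}$. For $\al=0$, take $N<\ep$. Consequently,
\[
E_{T,N}(\nu)\le e^{T(\ip{\nu}{\al}+\ep|\nu|)}\,\pr(\ze_T\in(\al)_\ep)
+e^{Tt(|\al|^2-c)}E_{T,N}(\mu).
\]
The last term is at most $\exp\{T(A(\mu)+t|\al|^2-tc+o(1))\}$. By~\eqref{C}, the
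left-hand side is at least $\exp\{T(A(\mu)+t|\al|^2+o(1))\}$. The last term is therefore
negligible, and
\[
\liminf_{T\to\infty}T^{-1}\ln\pr(\ze_T\in(\al)_\ep)\ge A(\mu)-\ip{\mu}{\al}-\ep|\nu|.
\]
Letting $\ep\searrow0$ proves~\eqref{claim}. In particular, \eqref{C} is necessary.

{\em Lower bound at other points.} Assume~\eqref{C} for all $\mu$ and
$\al\in\partial A(\mu)$. By the Fenchel--Moreau theorem, $f:=\lal_A$ is a proper lower
semicontinuous convex function on $X$ whose transform is $A$. The Br{\o}ndsted--Rockafellar
theorem~\cite{BrRo65} states that, for such a function and any $\al$ with
$f(\al)<\infty$, there are $\al_n\to\al$ such that $f(\al_n)\to f(\al)$ and $f$ has a
subgradient $\mu_n\in X^*$ at $\al_n$. Then $f(\al_n)+A(\mu_n)=\ip{\mu_n}{\al_n}$, so
$\al_n\in\partial A(\mu_n)$. By~\eqref{claim} and the lower semicontinuity of $\oD$,
\[
\oD(\al)\le\liminf_{n\to\infty}\oD(\al_n)\le f(\al).
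\]
This completes the proof of~(i).

\smallskip
(ii) As we saw above, \eqref{C} implies the same inequality for $t=0$. Since
$\uA_M\le A$, this is~\eqref{C0}.

Conversely, assume~\eqref{C0}. The derivative of $A$ at $\mu$ must equal the subgradient
$\al$. For $N>|\al|$ and $s>0$, convexity gives
\[
(1+s)\,a_T(\mu,N)\le s\,a_T(\mu+\al^*,N)+a_T(\mu-s\al^*,N).
\]
Hence, for small $s$,
\[
\liminf_{T\to\infty}a_T(\mu+\al^*,N)\ge A(\mu)+\frac{A(\mu)-A(\mu-s\al^*)}s .
\]
The right-hand side tends to $A(\mu)+|\al|^2$ as $s\searrow0$. So~\eqref{C} holds with
$t=1$.

Finally, let $\dim X<\infty$ and fix $N>|\al|$. Choose $\nu_1,\ldots,\nu_n\in X^*$ such
that $\max_j\ip{\nu_j}{x-\al}\ge1$ for all $x\notin B_N$. Large multiples of the
coordinate functionals, taken with both signs, will do. By differentiability, there is
an $s>0$ with
\[
b:=\max_{j\le n}\big[A(\mu+s\nu_j)-s\ip{\nu_j}{\al}-s\big]<A(\mu).
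\]
For $R>N$, the exponential Chebyshev inequality yields
\[
E_{T,R}(\mu)\le E_{T,N}(\mu)+
\sum_{j=1}^ne^{-Ts(\ip{\nu_j}{\al}+1)}E_{T,R}(\mu+s\nu_j),
\]
and the sum is at most $e^{T(b+o(1))}$. For all large $R$ we have
$\liminf_Ta_T(\mu,R)>b$. The sum is then negligible, so
\[
\liminf_{T\to\infty}a_T(\mu,N)\ge\liminf_{T\to\infty}a_T(\mu,R).
\]
Letting $R\to\infty$ and then $N\searrow|\al|$, we obtain~\eqref{C0}.
\end{proof}

\end{document}
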